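# Federated Learning with Model Splitting: The Sharp Privacy Cost of a Noise-Free Private Submodel under Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with model splitting, a client perturbs and uploads a public submodel while training a private submodel without noise. The private submodel remembers earlier mini-batches, so single-round subsampling guarantees cannot simply be composed. We determine how much it leaks when the losses are smooth and convex. The key fact is that gradient descent must forget whatever it moves from the private submodel into the public one. As a result, any number of uploads reveals no more about the initial private submodel than one Gaussian release. For a training record, the transcript is dominated by ordinary subsampled Gaussian releases plus one noisy count of the record's uses. This bound is tight within a factor $\sqrt{10}$ in the noise for all parameters, and its leading constant is exact for long training. For strongly convex losses with condition number $\kappa$, standard accounting is valid once the sensitivity is multiplied by $(\sqrt\kappa+1/\sqrt\kappa)/2$, and this factor is optimal.

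## I. Introduction

Federated learning lets clients train a model with a parameter server (PS) while keeping their data local. Differential privacy (DP) is usually enforced by adding Gaussian noise to each upload. Subsampling makes this affordable: if a record is used with probability $q$ in each of $T$ rounds, noise proportional to $q\sqrt T$ suffices for long training [2], [3].

Li, Wang, Tian, Wang and Su [1] combine subsampling with model splitting in a framework called MS-PAFL. Each client uploads a noisy public submodel and retains an unperturbed private submodel. They charge the privacy cost to the public submodel round by round, and note that indirect leakage of the private submodel is not ruled out. This leakage matters, because a record sampled once stays in the private submodel and can affect every later upload.

We therefore ask: *how much can gradient descent move from the private submodel into the public one over an entire training run?* For convex losses, the answer is governed by

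$$
\theta=\frac{Q\eta L}{2+(Q-1)\eta L}\in(0,1],\tag{1}
$$

where $Q$ is the number of local steps, $\eta$ is the step size and $L$ is the smoothness constant. A difference of size $r$ between two private submodels can shift the uploads by a total squared norm of at most $\theta r^2$, however long training lasts. We turn this deterministic budget into a tight privacy guarantee that keeps the benefit of subsampling.

### A. Related works

*1) Private FL with local parameters.* Bietti et al. [4] train unperturbed personal parameters under user-level joint DP, and Hasırcıoğlu and Gündüz [5] analyze joint client and data sampling. Commey [6] shows that unperturbed numerical state in mixed-precision training invalidates per-step amplification, and gives the exact privacy curve for one sampling opportunity with frozen weights. We treat repeated sampling with adaptively changing weights.

*2) Amplification with dependence across rounds.* The closest general tool is due to Choquette-Choo et al. [7, Lemma 4.5] and underlies the accountants in [8], [9]. It dominates an adaptive Gaussian mixture by bounding each round's shift separately. Applied here, it lets the same stored difference leak in every round. Our bounds reduce the resulting noise by a factor of order $\sqrt{\theta T}$ for convex losses, and by $\sqrt\kappa$ for strongly convex losses with $Q=1$ (Remark 3). Amplification by iteration [10]–[12] concerns a different setting, in which the hidden iterates themselves receive noise.

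*3) Stability and Gaussian comparison.* We use the stability argument of [13], the composition rule for averaged operators [14], and storage functions in the sense of Willems [15]. Le Ny and Pappas [16] calibrate privacy noise to the gain of a dynamical system. Our comparison lemma is Kahane's convexity inequality [17], with the observation that its interpolation proof needs only a copositive difference of covariances. We apply it round by round, following the pattern of [7]. Fully adaptive Gaussian composition [18] can also exploit a total budget, but it requires conditioning on the batches, which gives up their secrecy.

### B. Contributions

- **Privacy of the private submodel:** We bound its total leakage by a single Gaussian mechanism, uniformly in $T$ and with the optimal constant (Theorem 2).
- **Convex losses:** We characterize the worst-case record-level privacy curve within a universal factor in the noise, and exactly when $\eta L=2$ (Theorem 3).
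- **Strongly convex losses:** We show that subsampling amplification survives for all $T$, at a cost that depends only on $\kappa$ (Theorem 4).
- **Optimal noise:** We show that the leading constants of both bounds cannot be improved (Theorem 5).

**Synopsis:** Table I lists the notation. Sections II and III give the preliminaries and the model. Section IV contains the privacy analysis, Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the appendices.

**Table I: Notations**

| Notation | Description |
|---|---|
| $u,\ v$ | Private and public submodels |
| $n,\ b,\ Q,\ T$ | Dataset size, batch size, local steps, rounds joined |
| $B_t,\ q$ | Uses of the protected record in round $t$, and their mean $Qb/n$ |
| $s$ | Effect of one use on one step, $\eta G/b$ |
| $C,\ \sigma$ | Clipping radius and noise standard deviation |
| $Z,\ Z_t$ | Independent standard Gaussian vectors |

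## II. Preliminaries

### A. Preliminaries of DP

For distributions $P,P'$ with likelihood ratio $X=dP/dP'$ and for $\epsilon\ge0$, define

$$
\delta_\epsilon(P,P')=\max\big\{\mathbb E_{P'}(X-e^\epsilon)_+,\ \mathbb E_{P'}(1-e^\epsilon X)_+\big\}.\tag{2}
$$

**Definition 1.** A mechanism is $(\epsilon,\delta)$-DP if its output laws on $\mathcal D$ and $\mathcal D'=\mathcal D\setminus\{z^*\}$ satisfy $\delta_\epsilon(P,P')\le\delta$ for all $\mathcal D$ and $z^*\in\mathcal D$.

Replacing a record amounts to one removal and one addition, so it is protected at level $(2\epsilon,(1+e^\epsilon)\delta)$. We write $\delta_{\rm G}(\epsilon,\nu)=\delta_\epsilon(\mathcal N(\nu,1),\mathcal N(0,1))$. This function increases continuously and strictly from $0$ to $1$ in $\nu$, and a threshold test attains it [19].

### B. Data Subsampling

Let $|\mathcal D|=n>Qb$. As in [1], each round fills $Qb$ batch slots, either without replacement (WOR) or with replacement (WR). To couple the two datasets, we draw *base batches* from $\mathcal D'$ and then overwrite some slots with $z^*$:

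- Under WOR, with probability $q=Qb/n$, overwrite one uniformly random slot.
- Under WR, overwrite each slot independently with probability $1/n$.

The resulting batches have the correct law for $\mathcal D$, and the overwrite pattern is independent of the base batches. Let $B_t$ count the overwritten slots in round $t$. The entries of $B=(B_1,\dots,B_T)$ are i.i.d., with mean $q$ and variance at most $q$.

## III. Model Splitting with a Noise-Free Private Submodel

### A. Local Updates and Threat Model

Fix a client and number the rounds it joins by $t=1,\dots,T$. Given its private submodel $u_t$ and the broadcast $\bar v_t$, the client computes

$$
\begin{aligned}
w^{t,0}&=(u_t,\bar v_t),\\
w^{t,j}&=w^{t,j-1}-\frac\eta b\sum_{z\in\mathcal B^{t,j}}\nabla f_{t,j}(w^{t,j-1};z),\qquad j=1,\dots,Q,\\
(u_{t+1},v_t)&=w^{t,Q},\qquad Y_t=\operatorname{clip}_C(v_t)+\sigma Z_t.
\end{aligned}\tag{3}
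$$

Here $\mathcal B^{t,j}$ is a mini-batch, and $\operatorname{clip}_C$ is the projection onto the ball of radius $C\in(0,\infty]$. This is the client of [1], except that the loss may follow a known schedule.

**Assumption 1.** There are $0\le\lambda<L$ and $G>0$ such that every $f_{t,j}(\cdot\,;z)$ is $\lambda$-strongly convex and $L$-smooth in the full model, and

$$\|\nabla f_{t,j}(w;z)-\nabla f_{t,j}(w;z')\|\le G\quad\text{for all }w,z,z'.$$

The step size satisfies $0<\eta\le2/(L+\lambda)$.

Assumption 1 is in force throughout, and $s=\eta G/b$. It covers logistic regression with bounded features, with or without weight decay. The case $\lambda=0$ is plain convexity.

The PS sees every $Y_t$. It chooses $\bar v_t$ as any measurable function of earlier uploads and its own randomness, so it can simulate all other clients. Let $\delta^*(\epsilon,\sigma)$ be the supremum of (2) for its view, over all dimensions, losses, datasets of size $n$, common initializations, clipping radii and broadcast rules.

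### B. Reference Mechanisms

For a positive semidefinite $T\times T$ matrix $K$, define

$$
\delta_K(\epsilon,\sigma)=\delta_\epsilon\big(\operatorname{Law}(sK^{1/2}B+\sigma Z),\operatorname{Law}(\sigma Z)\big).
$$

Any matrix $M$ with $M^\top M=K$ may replace $K^{1/2}$. The choice $K=I$ is the usual $T$-fold subsampled Gaussian mechanism. Our main example is

$$
K_\theta=(1-\theta)I+\theta\mathbf 1\mathbf 1^\top .
$$

This mechanism releases $\sqrt{1-\theta}\,sB_t+\sigma Z_t$ for each $t$, together with one noisy count $\sqrt\theta\,s\sum_tB_t+\sigma Z_0$.

## IV. Privacy Analysis

We first prove a deterministic inequality for one round. We then convert it into guarantees for the whole transcript and show that they are tight.

### A. Single-Round Guarantee

Define

$$
\rho=1-\eta\lambda,\quad \tau=\frac{\eta(L-\lambda)}{2\rho},\quad \tau_Q=\frac{Q\tau}{1+(Q-1)\tau},\quad m=\rho^Q(1-\tau_Q),\quad R=\rho^Q\tau_Q .
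$$

For $\lambda=0$, these give $m=1-\theta$ and $R=\theta$. For $\lambda>0$, let $\kappa=L/\lambda$, and let $\Gamma=(\kappa+1)^2/(4\kappa)$ be the Kantorovich constant.

**Theorem 1.** *Consider two executions of one round with the same broadcast, whose batches differ in at most $B_t$ slots, and put $\beta=sB_t$. Let $r$ and $r_+$ be the distances between their private submodels before and after the round. Let $\ell$ be the distance between their clipped public submodels. Then $(\ell,r_+,r,\beta)$ lies in the convex cone*

$$
\Omega=\Big\{(\ell,r_+,r,\beta)\in\mathbb R_{\ge0}^4:\ \sqrt{\ell^2+(r_+-mr)^2}\le Rr+\beta\Big\}.
$$

*Every point of $\Omega$ satisfies $r_+\le r+\beta$, as well as*

$$
\ell^2+\theta r_+^2\le\theta(r+\beta)^2+(1-\theta)\beta^2\qquad\text{if }\lambda=0,\tag{4}
$$

$$
\ell^2+(1-m)r_+^2\le(1-m)r^2+\Gamma\beta^2\qquad\text{if }\lambda>0.\tag{5}
$$

*Proof:* See Appendix A. ∎

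When the record is not sampled, (4) reads $\ell^2\le\theta(r^2-r_+^2)$. Thus every leak reduces what remains to be leaked.

### B. Total Privacy Loss Analysis

Summing (4) or (5) controls a fixed sampling pattern. The next two lemmas let the pattern remain secret. For a finite family of weights $x_a\ge0$, Euclidean vectors $y_a$, and a convex Lipschitz function $\varphi$, put

$$
J(x,y)=\mathbb E\,\varphi\Big(\sum_a x_a\exp\big(\langle y_a,Z\rangle-\tfrac12\|y_a\|^2\big)\Big).
$$

**Lemma 1** (after Kahane [17]). *If $\|\sum_ac_ay_a\|\le\|\sum_ac_a\tilde y_a\|$ for all nonnegative coefficients $c_a$, then $J(x,y)\le J(x,\tilde y)$.*

**Lemma 2.** *Let $V_t(r,\beta_t,\dots,\beta_T)=\|S_t(r,\beta_t,\dots,\beta_T)\|^2$ for linear maps $S_1,\dots,S_{T+1}$. Suppose that*

$$
\ell^2+V_{t+1}(r_+,\beta_{t+1},\dots,\beta_T)\le V_t(r,\beta_t,\dots,\beta_T)\tag{6}
$$

*whenever $t\le T$, $(\ell,r_+,r,\beta_t)\in\Omega$ and $\beta_{t+1},\dots,\beta_T\ge0$. Consider two runs whose initial private submodels are at distance $r$, one using base batches and the other an independent overwrite pattern with counts $B$. Then the laws of the two views satisfy*

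$$
\delta_\epsilon(P,P')\le\delta_\epsilon\big(\operatorname{Law}(S_1(r,sB)+\sigma Z),\operatorname{Law}(\sigma Z)\big).
$$

*Proof:* Both lemmas are proved in Appendix B. ∎

For $\lambda=0$, we use

$$
V_t=\theta\Big(r+\sum_{j\ge t}\beta_j\Big)^2+(1-\theta)\sum_{j\ge t}\beta_j^2.\tag{7}
$$

To check (6), let $N=\sum_{j>t}\beta_j$ and add the inequality $2\theta r_+N\le2\theta(r+\beta)N$ to (4).

#### 1) Total privacy loss for the private submodel

**Theorem 2.** *Let $\lambda=0$. Two runs on the same dataset, with initial private submodels at distance $r$, satisfy*

$$\delta_\epsilon(P,P')\le\delta_{\rm G}(\epsilon,\sqrt\theta\,r/\sigma)\quad\text{for every }T.$$

*No smaller constant than $\sqrt\theta$ is valid for all $T$.*

*Proof:* Apply Lemma 2 to (7) with $B=0$. Optimality is proved in Appendix C. ∎

#### 2) Total privacy loss for training records

**Theorem 3.** *Let $\lambda=0$. For all admissible parameters, under both WOR and WR,*

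$$
\delta_{K_\theta}(\epsilon,\sqrt{10}\,\sigma)\le\delta^*(\epsilon,\sigma)\le\delta_{K_\theta}(\epsilon,\sigma).
$$

*The left inequality already holds for one time-invariant loss on $\mathbb R^2$. The right inequality is an equality when $\eta L=2$.*

*Proof:* Apply Lemma 2 to (7) with $r=0$. The lower bounds are proved in Appendix C. ∎

**Theorem 4.** *If $\lambda>0$, then for all admissible parameters,*

$$
\delta^*(\epsilon,\sigma)\le\delta_I(\epsilon,\sigma/\sqrt\Gamma),\qquad\sqrt\Gamma=\tfrac12\big(\sqrt\kappa+1/\sqrt\kappa\big).
$$

*Proof:* By (5), the forms $V_t=(1-m)r^2+\Gamma\sum_{j\ge t}\beta_j^2$ satisfy (6). Apply Lemma 2 with $r=0$. ∎

**Corollary 1** (Standard accounting). *Let $\Lambda=\min\{1+\theta(T-1),\Gamma\}$, with $\Gamma=\infty$ if $\lambda=0$. Every DP guarantee for the $T$-fold subsampled Gaussian mechanism with sensitivity $\sqrt\Lambda\,s$ also holds for (3).*

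*Proof:* Use Theorem 4 for the second term. For the first, use Theorem 3, Lemma 1 and $K_\theta\preceq(1+\theta(T-1))I$. ∎

**Remark 1** (Random check-ins). Check-in times that are independent of the data can be conditioned on. The upper bounds on $\delta^*$ then hold after averaging over the random number $T$ of rounds joined. They also hold under secure aggregation, by post-processing. Our lower bounds concern a PS that sees the client's uploads.

**Remark 2** (Clipping alone is not enough). Clipping limits each round's sensitivity to $2C$, but this does not give the $O(q\sqrt T)$ total loss stated in [1, Theorem 3]. Take the loss (10) of Appendix C with $u_1=0$, zero broadcasts and sufficiently large $G$. On $\mathcal D$, every upload from the record's first use onward has mean $C$, while on $\mathcal D'$ all means are zero. With $q\asymp T^{-1/2}$ and $\sigma/C$ fixed, the average upload distinguishes the datasets with probability tending to one.

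### C. Optimal Noise

Fix $\epsilon\ge0$ and $\delta\in(0,1)$, and let $\nu$ solve $\delta_{\rm G}(\epsilon,\nu)=\delta$. Define $\sigma^*=\inf\{\sigma:\delta^*(\epsilon,\sigma)\le\delta\}$.

**Theorem 5.** *Let $T\to\infty$, let $n$ depend on $T$, and fix the other parameters.*

*(a) If $\lambda=0$ and $qT\to\infty$, then*

$$\sigma^*\sim\sqrt\theta\,\frac{sqT}{\nu}.$$

*(b) If $\lambda>0$, $q^2T\to\infty$, and either $Q=1$ or $\eta L\le1$, then*

$$
\frac{\sqrt\Gamma-o(1)}{1+(Q-1)\eta(L+\lambda)/2}\ \le\ \frac{\nu\,\sigma^*}{sq\sqrt T}\ \le\ \sqrt\Gamma+o(1).
$$

*Proof:* See Appendix D. ∎

Hence $\sqrt\Gamma$ is optimal for every step size when $Q=1$. For every $Q$, it is the best factor that does not depend on the step size. The lower bound in (b) uses a single fixed quadratic loss.

**Remark 3** (Comparison with per-round bounds). Theorem 1 gives the per-round bound $\ell_t\le s(MB)_t$, where $M$ is lower triangular with $M_{tt}=1$ and $M_{tj}=R\rho^{Q(t-1-j)}$ for $j<t$. Inserting this into [7, Lemma 4.5] gives a reference mechanism whose mean shift has norm $sq\|M\mathbf 1\|$. For $\lambda=0$, we have $\|M\mathbf 1\|\sim\theta T^{3/2}/\sqrt3$, whereas the correct scale is $\sqrt\theta\,T$. For $\lambda>0$ and $Q=1$, we have $\|M\mathbf 1\|\sim\frac{\kappa+1}2\sqrt T$, which is too large by exactly $\sqrt\kappa$.

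**Remark 4** (Subsampling strategies). The constants in Theorem 5 are the same for WR and WOR. Only the mean number of uses matters to leading order.

## V. Numerical Illustration

Table II evaluates two noise inflation factors relative to memoryless accounting, in the large-noise regime. The first is $\|M\mathbf 1\|/\sqrt T$ from Remark 3, and the second is $\sqrt\Lambda$ from Corollary 1. The entries come from the formulas; no training experiments were run.

**Table II: Noise inflation caused by the private submodel**

| Setting | Per-round bound | Corollary 1 |
|---|---|---|
| $\lambda=0,\ Q=5,\ \eta L=0.01,\ T=10^2$ | 2.32 | 1.85 |
| Same, $T=10^3$ | 15.0 | 5.05 |
| Same, $T=10^4$ | 142 | 15.7 |
| $\kappa=100,\ Q=1,\ T\to\infty$ | 50.5 | 5.05 |

## VI. Conclusions

Under smooth convex losses, a noise-free private submodel can leak a stored difference only by losing it. Its worst-case privacy cost is, up to a constant in the noise, that of one additional noisy count of a record's uses. This cost is negligible when $\theta T\ll1$, and it makes the required noise linear in $T$ for long training. Strong convexity restores the usual $q\sqrt T$ scaling, with the optimal factor $(\sqrt\kappa+1/\sqrt\kappa)/2$. The exact finite-horizon curve for $\eta L<2$ remains open.

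## Appendix A: Proof of Theorem 1

*Identical batches.* Let $F$ be a mini-batch loss. Then $\tilde F=F-\frac\lambda2\|\cdot\|^2$ is convex and $(L-\lambda)$-smooth. For $d=w-w'$ and $g=\nabla\tilde F(w)-\nabla\tilde F(w')$, co-coercivity [20, Theorem 2.1.5] gives $\|g\|^2\le(L-\lambda)\langle g,d\rangle$. Equivalently,

$$\big\|g-\tfrac{L-\lambda}2d\big\|\le\tfrac{L-\lambda}2\|d\|.$$

One gradient step maps $d$ to $\rho d-\eta g$. Let $d_j$ be the difference after $j$ steps, divided by $\rho^j$. Then $\|d_j-(1-\tau)d_{j-1}\|\le\tau\|d_{j-1}\|$, with $\tau\in(0,1]$. In particular, every step is nonexpansive.

We use the identity

$$
\|d'-(1-\tau)d\|^2-\tau^2\|d\|^2=\tau(\|d'\|^2-\|d\|^2)+(1-\tau)\|d'-d\|^2.\tag{8}
$$

Summing over the $Q$ steps and applying Cauchy–Schwarz yields

$$
\tau(\|d_Q\|^2-\|d_0\|^2)+\frac{1-\tau}Q\|d_Q-d_0\|^2\le0.
$$

Divide by $\tau+(1-\tau)/Q$ and apply (8) with $\tau_Q$ in place of $\tau$. This gives $\|\rho^Qd_Q-md_0\|\le R\|d_0\|$.

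*Different batches.* Changing one slot changes one step by at most $s$, and later steps are nonexpansive. Changing $B_t$ slots therefore moves the output of one execution by at most $\beta$. The initial difference is $(\Delta u,0)$, because the broadcast is common. Hence

$$\|(\Delta u_+-m\Delta u,\ \Delta v)\|\le Rr+\beta.$$

Clipping gives $\ell\le\|\Delta v\|$, and the triangle inequality gives $|r_+-mr|\le\|\Delta u_+-m\Delta u\|$. This proves membership in $\Omega$.

*Consequences.* On $\Omega$, we have $r_+\le(m+R)r+\beta\le r+\beta$. Moreover,

$$(r_+-mr)^2=(1-m)r_+^2-m(1-m)r^2+m(r_+-r)^2,$$

so

$$
\ell^2+(1-m)r_+^2\le(Rr+\beta)^2+m(1-m)r^2.\tag{9}
$$

For $\lambda=0$, this is (4). For $\lambda>0$, the bounds $\tau_Q\le Q\tau$ and $\rho^{-Q}-1\ge Q(\rho^{-1}-1)$ give

$$
\frac{1-m}R=1+\frac{\rho^{-Q}-1}{\tau_Q}\ge1+\frac{\rho^{-1}-1}\tau=\frac{L+\lambda}{L-\lambda}.
$$

Thus $R^2/(1-m)^2+1/\Gamma\le1$. By Cauchy–Schwarz, $(Rr+\beta)^2\le(1-m)^2r^2+\Gamma\beta^2$. Substituting this into (9) proves (5). ∎

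## Appendix B: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

By mollification, which approximates $\varphi$ uniformly, we may assume that $\varphi$ is smooth with bounded first and second derivatives. For $p\in[0,1]$ and independent $Z,\tilde Z$, define

$$
X_a(p)=x_a\exp\Big(\sqrt{1-p}\,\langle y_a,Z\rangle+\sqrt p\,\langle\tilde y_a,\tilde Z\rangle-\tfrac{1-p}2\|y_a\|^2-\tfrac p2\|\tilde y_a\|^2\Big).
$$

Differentiate in $p\in(0,1)$ and apply Gaussian integration by parts. The terms containing $\varphi'$ cancel against the normalization, leaving

$$
\frac d{dp}\mathbb E\,\varphi\Big(\sum_aX_a\Big)=\frac12\,\mathbb E\Big[\varphi''\Big(\sum_aX_a\Big)\Big(\Big\|\sum_aX_a\tilde y_a\Big\|^2-\Big\|\sum_aX_ay_a\Big\|^2\Big)\Big].
$$

The right side is nonnegative because $X_a\ge0$. Integrating over $p$ proves the lemma. ∎

### Proof of Lemma 2

By scaling, take $\sigma=1$. Revealing the base batches can only increase (2), so we condition on them and on the randomness of the PS.

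Let $a$ range over the overwrite patterns, with probabilities $\pi_a$ and scaled counts $\beta^a_t=sB_t(a)$. Feed the same past uploads to the base run and to the run with pattern $a$. Let $\Delta_t^a$ be the difference of their clipped public submodels in round $t$, and let $r_t^a$ be the distance between their private submodels at the start of that round. Both $\Delta^a_t$ and $r^a_{t+1}$ are determined by $Y_1,\dots,Y_{t-1}$, because noise is added only after the local steps.

Under $P'$, subtracting the base run's clipped public submodel from $Y_t$ leaves i.i.d. standard Gaussian vectors $Z_t$. The likelihood ratio is $\sum_aX^a_T$, where

$$
X^a_t=\pi_a\prod_{j\le t}\exp\big(\langle\Delta^a_j,Z_j\rangle-\tfrac12\|\Delta^a_j\|^2\big).
$$

Set $y^a_t=S_t(r^a_t,\beta^a_t,\dots,\beta^a_T)$ and $W_t=J(X_{t-1},y_t)$. Since $y_{t+1}$ is determined before $Z_t$ is drawn,

$$
\mathbb E_{P'}[W_{t+1}\mid Y_1,\dots,Y_{t-1}]=J\big(X_{t-1},(\Delta_t,y_{t+1})\big),
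$$

where $(\Delta^a_t,y^a_{t+1})$ denotes concatenation.

Fix coefficients $c_a\ge0$. Let $\bar\ell,\bar r_+,\bar r,\bar\beta_j$ be the $c$-weighted sums of $\|\Delta^a_t\|,r^a_{t+1},r^a_t,\beta^a_j$. By Theorem 1 and because $\Omega$ is a convex cone, $(\bar\ell,\bar r_+,\bar r,\bar\beta_t)\in\Omega$. The triangle inequality, linearity and (6) give

$$
\begin{aligned}
\Big\|\sum_ac_a(\Delta^a_t,y^a_{t+1})\Big\|^2&\le\bar\ell^2+V_{t+1}(\bar r_+,\bar\beta_{t+1},\dots,\bar\beta_T)\\
&\le V_t(\bar r,\bar\beta_t,\dots,\bar\beta_T)=\Big\|\sum_ac_ay^a_t\Big\|^2 .
\end{aligned}
$$

By Lemma 1, $\mathbb E W_{t+1}\le\mathbb E W_t$. By Jensen's inequality, $\varphi(\sum_aX^a_T)\le W_{T+1}$. Therefore

$$\mathbb E_{P'}\varphi(dP/dP')\le W_1=J(\pi,y_1).$$

The right side is the same functional for the reference pair in the statement. Taking the two functions $\varphi$ in (2) completes the proof. ∎

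## Appendix C: Lower Bounds in Theorems 2 and 3

All examples have scalar $u$ and $v$. Unless stated otherwise, $u_1=0$, $C=\infty$ and all broadcasts are zero. In the examples with quadratic losses, any other broadcast rule gives the same result, since the PS can subtract the known effect of its broadcasts.

### 1) Optimality in Theorem 2

Identify $(u,v)$ with $u+iv$, and recall that $\tau=\eta L/2$. For a unit vector $e$, a step on $\frac L2\langle e,w\rangle^2$ is the map $(1-\tau)I+\tau(I-2ee^\top)$, where $I-2ee^\top$ is a reflection.

Fix a small $\phi>0$ and put $\zeta=1-\tau+\tau\exp(i\phi)$. At local step $j$, choose the reflection that sends $\zeta^{j-1}$ to $\exp(i\phi)\zeta^{j-1}$, and use this loss for every record. A round then maps a real input $x$ to $x\zeta^Q=x(\gamma+i\gamma')$, where

$$\gamma=\mathbb E\cos(\phi N),\qquad\gamma'=\mathbb E\sin(\phi N),\qquad N\sim\operatorname{Bin}(Q,\tau).$$

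Starting from $u_1=x$, the successive public submodels are $x\gamma'\gamma^{t-1}$. As $\phi\to0$,

$$
\sum_{t\ge1}(\gamma'\gamma^{t-1})^2=\frac{\gamma'^2}{1-\gamma^2}\longrightarrow\frac{(\mathbb EN)^2}{\mathbb EN^2}=\frac{Q\tau}{1-\tau+Q\tau}=\theta.
$$

So for some $\theta'$ arbitrarily close to $\theta$, a finite number $k$ of rounds yields the linear statistic $\sqrt{\theta'}\,x+\sigma Z$. This proves optimality. ∎

### 2) The left inequality in Theorem 3

For $0\le a\le1$, the bound $(1-a)^{Q-1}\le1/(1+(Q-1)a)$ gives

$$1-(1-a)^Q\ge\frac{Qa}{1+(Q-1)a}.\tag{$*$}$$

By continuity, some $h\in(0,\min\{L,1/\eta\}]$ therefore satisfies $(1-\eta h)^Q=1-\theta$. Use the admissible loss

$$
f(u,v;z)=\frac h4(u-v)_+^2-\mathbf 1\{z=z^*\}\,\frac{G(u+v)}{\sqrt2}.\tag{10}
$$

Each use of $z^*$ increases $u+v$ by $\sqrt2s$. A round multiplies $u-v$ by $1-\theta$ if it is positive, and otherwise leaves it unchanged.

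Put $\vartheta=\theta/2$, and let $k$ be the least integer with $(1-\vartheta)^k\le2/5$. Call round $t$ *active* if $t>T-k$. The PS broadcasts $0$ in active rounds and $sQbT$ in the others. Let $a_t=\vartheta$ in active rounds and $a_t=0$ otherwise. By induction, $0\le u_t\le sQb(t-1)$ and

$$
u_{t+1}=(1-a_t)u_t+\frac{sB_t}{\sqrt2},\qquad v_t-\bar v_t=a_tu_t+\frac{sB_t}{\sqrt2}.
$$

The PS thus observes $sMB+\sigma Z$ on $\mathcal D$ and $\sigma Z$ on $\mathcal D'$. Here $M$ is lower triangular and nonnegative, with

$$M_{tt}=\frac1{\sqrt2},\qquad M_{ti}=\frac{a_t}{\sqrt2}\prod_{i<l<t}(1-a_l)\quad(i<t).$$

The diagonal entries of $M^\top M$ are at least $1/2$. For $i<j$ with $j$ active,

$$(M^\top M)_{ij}\ge M_{ji}M_{jj}\ge\tfrac\vartheta2(1-\vartheta)^{k-1}\ge\tfrac\vartheta5 .$$

For $i<j$ with $j$ inactive, all $k$ active rounds come after $j$, so

$$(M^\top M)_{ij}\ge\tfrac{\vartheta^2}2\sum_{l=0}^{k-1}(1-\vartheta)^{2l}\ge\tfrac\vartheta4\big(1-\tfrac4{25}\big)\ge\tfrac\vartheta5 .$$

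Hence $M^\top M\ge K_\theta/10$ entrywise, and $\|Mx\|^2\ge x^\top K_\theta x/10$ for all $x\ge0$. Nonnegative combinations of values of $B$ are nonnegative. Lemma 1 therefore gives $\delta^*(\epsilon,\sigma)\ge\delta_{K_\theta}(\epsilon,\sqrt{10}\sigma)$. ∎

### 3) Equality when $\eta L=2$

Here $\theta=1$. Use the loss $-\mathbf 1\{z=z^*\}Gu$ in every step except the last step of round $T$. In that step, use $\frac L4(u-v)^2-\mathbf 1\{z=z^*\}Gv$, whose quadratic part swaps $u$ and $v$. Then $Y_T=s\sum_tB_t+\sigma Z_T$, which is the reference mechanism for $K_1=\mathbf 1\mathbf 1^\top$. ∎

## Appendix D: Proof of Theorem 5

### 1) Upper bounds

Let $K=K_\theta$ in case (a) and $K=\Gamma I$ in case (b). Fix $0<\nu'<\nu$ and set $\sigma=sq\sqrt{\mathbf 1^\top K\mathbf 1}/\nu'$. Let $P_K$ be the law of $sK^{1/2}B+\sigma Z$, and let $\bar P$ be the same law with $B$ replaced by $q\mathbf 1$. Then

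$$\delta_\epsilon(\bar P,\operatorname{Law}(\sigma Z))=\delta_{\rm G}(\epsilon,\nu')<\delta.$$

Replacing $\bar P$ by $P_K$ changes (2) by at most $e^\epsilon\operatorname{TV}(P_K,\bar P)$. By Theorems 3 and 4, it suffices to show that this distance tends to zero. Put $\xi=B-q\mathbf 1$.

In case (a), convexity of relative entropy and $\operatorname{tr}K_\theta=T$ give

$$
\operatorname{KL}(P_K\|\bar P)\le\frac{s^2\,\mathbb E[\xi^\top K\xi]}{2\sigma^2}\le\frac{\nu'^2}{2q(1+\theta(T-1))}\to0.
$$

In case (b), put $\mu^2=\Gamma s^2/\sigma^2=\nu'^2/(q^2T)$, and let $\xi_1'$ be an independent copy of $\xi_1$. Since $|\xi_1|\le Qb$, eventually $|\mu^2\xi_1\xi_1'|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
1+\chi^2(P_K\|\bar P)=\big(\mathbb Ee^{\mu^2\xi_1\xi_1'}\big)^T\le(1+\mu^4q^2)^T\le e^{\nu'^4/(q^2T)}\to1.
$$

Both estimates imply convergence in total variation. Letting $\nu'\uparrow\nu$ proves the upper bounds.

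### 2) Lower bounds

Suppose an instance yields a statistic equal to $U_T+\sigma Z$ on $\mathcal D$ and to $\sigma Z$ on $\mathcal D'$. Suppose also that $U_T$ depends only on the batches, and that $U_T/\alpha_T\to1$ in probability for some constants $\alpha_T>0$. Then

$$\liminf\nu\sigma^*/\alpha_T\ge1.\tag{11}$$

Indeed, take $\sigma=\alpha_T/\nu'$ with $\nu'>\nu$. The statistic divided by $\sigma$ converges in law to $\mathcal N(\nu',1)$ on $\mathcal D$, so a threshold test eventually violates $(\epsilon,\delta)$-DP. Every smaller $\sigma$ also fails, since the PS can add noise to the statistic.

*Case (a).* Use the loss $-\mathbf 1\{z=z^*\}Gu$ for $T-k$ rounds, followed by the $k$ rounds constructed in Appendix C-1. This gives $U_T=\sqrt{\theta'}\,s\sum_{t\le T-k}B_t$. Since $k$ is fixed and $qT\to\infty$, Chebyshev's inequality allows $\alpha_T=\sqrt{\theta'}\,sqT$. Apply (11) and let $\theta'\to\theta$.

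*Case (b).* Let $e_2=(0,1)^\top$. Choose a symmetric matrix $H$ with eigenvalues $\lambda$ and $L$, such that the squared components of $e_2$ along the respective eigenvectors are $\lambda/(L+\lambda)$ and $L/(L+\lambda)$. Then

$$(H^{-1})_{22}=\frac2{L+\lambda},\qquad\|H^{-1}e_2\|=\frac1{\sqrt{L\lambda}}.$$

Let $g$ be the unit vector along $H^{-1}e_2$, and use the loss

$$f(w;z)=\tfrac12w^\top Hw-\mathbf 1\{z=z^*\}\,G\langle g,w\rangle.$$

Put $A=(I-\eta H)^Q$, so that $\|A\|<1$. Then $(u_{t+1},v_t)^\top=A(u_t,0)^\top+\psi_t$, where the $\psi_t$ are i.i.d., $\|\psi_t\|\le sB_t$, and

$$\mathbb E\psi_t=\frac{sq}Q\sum_{j=0}^{Q-1}(I-\eta H)^jg=\frac{sq}{Q\eta}(I-A)H^{-1}g.$$

Unrolling the recursion gives $\sum_tv_t=\sum_t\langle c_t,\psi_t\rangle$, where

$$c_t=\Big(A_{21}\frac{1-A_{11}^{T-t}}{1-A_{11}},\ 1\Big)^\top.$$

As $T-t$ grows, $c_t$ converges geometrically to $c=(A_{21}/(1-A_{11}),1)^\top$. The first coordinate of $c^\top(I-A)$ vanishes and the second coordinate of $c$ is $1$, so

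$$c^\top(I-A)=\frac{e_2^\top}{((I-A)^{-1})_{22}}.$$

Consequently, $\sum_tv_t$ has variance $O(qT)$ and mean $sq(g_0T+O(1))$, where

$$g_0=\frac{\|H^{-1}e_2\|}{Q\eta\,((I-A)^{-1})_{22}}.$$

Apply $(*)$ with $a=\eta\lambda$ and $a=\eta L$. This is allowed when $\eta L\le1$, and $(*)$ is an identity for every $a$ when $Q=1$. We obtain $Q\eta(I-A)^{-1}\preceq H^{-1}+(Q-1)\eta I$, and hence

$$
g_0\ge\frac{1/\sqrt{L\lambda}}{2/(L+\lambda)+(Q-1)\eta}=\frac{\sqrt\Gamma}{1+(Q-1)\eta(L+\lambda)/2}.
$$

Finally, apply (11) to the statistic $T^{-1/2}\sum_tY_t$ with $\alpha_T=g_0sq\sqrt T$. ∎
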